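\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\ps}{p^{\star}}
\newcommand{\tur}{\mathsf t}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inter}{int}

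\title{The Regret Cost of Keeping Demand Private\\ in Online Price Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online price competition, $N\ge2$ sellers learn their demand from private sales while posting public prices. We determine how much of their demand models they can keep secret at a given regret. Demands are generalized linear, with $N^2$ unknown parameters and shocks independent across sellers. Best responses are interior and contractive, and they identify the parameters. Policies are horizon-free and use independent random seeds, and the observer knows the policy and the link functions. For a regret budget $R(T)=\omega(T)\sqrt T$, with $\omega\ge1$ nondecreasing and slowly varying, we prove that some secret can be kept if and only if $\sum_T R(T)^{-2}<\infty$. In particular, under every policy with regret $O(\sqrt{T\log T})$, prices alone determine all parameters of all sellers in almost every market. More generally, suppose that $m$ is the least positive integer with $\sum_k\omega(2^k)^{-2/m}=\infty$. Then the largest number of dimensions that can stay hidden is the number of edges of the balanced complete $m$-partite graph on $N$ vertices. An explicit decentralized policy attains this number.
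\end{abstract}

\section{Introduction}

A firm that learns its demand in a competitive market sees its rivals' prices but not their sales. Recent work on sequential price competition is built around this restriction. It seeks decentralized policies that approach the Nash equilibrium (NE) with regret close to $\sqrt T$, for linear demand \citep{lego}, single-index demand \citep{sconcave} and generalized linear demand \citep{source}. The restriction appears to keep each firm's demand model confidential. Indeed, \citet[Remark 2.6]{source} argue from it that a seller has no information with which to infer a competitor's model.

But prices are computed from sales data, and low regret limits how far a seller can disguise them. Two questions follow:
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item Can sellers learn at the optimal rate and keep their demand parameters secret? They must reveal the $N$ equilibrium prices, but this leaves $N^2-N$ dimensions undetermined.
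\item If they cannot, how much regret does each hidden dimension cost?
\end{enumerate}
We answer both questions for the demand model of \citet{source}, under Assumptions \ref{as:demand}--\ref{as:id} below: independent shocks, interior and contractive best responses, and identifiability. We consider all horizon-free policies with independent seeds, and an observer who knows the policy and the links. The answer to the first question is no, and in almost every market nothing stays hidden. The answer to the second is a staircase, whose first steps are as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
Regret $O(\sqrt T\log^aT)$ & $0\le a\le\frac12$ & $\frac12<a\le1$ & $1<a\le\frac32$\\
\midrule
Most dimensions that can stay hidden & $0$ & $\lfloor N^2/4\rfloor$ & $\lfloor N^2/3\rfloor$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Related Literature and Main Idea}

\textbf{Learning to price against competitors.} \citet{lego} obtain regret of order $\sqrt T$ for linear demand. \citet{source} propose an optimistic policy for known links and state a bound of order $N^2\sqrt T\log T$. We take their model and benchmark, and use none of their regret analysis. \citet{light} show that correlated experiments can change the limiting prices, and \citet{wu} compare sellers who model their rivals' prices with sellers who do not. These papers concern regret and the limit of prices. We ask what the path to the limit must reveal.

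\textbf{Privacy in equilibrium computation and learning.} An eavesdropper can reconstruct private coefficients from the iterates of particular algorithms, such as gradient methods \citep{farokhi} and distributed linear solvers \citep{dynpriv}. \citet{gade} protect equilibrium computation in aggregate games played over a network. \citet{lfo} show that accuracy and differential privacy are incompatible when all channels are observed, because the observer can compute the equilibrium. Our results concern information \emph{beyond} the equilibrium, and its dependence on regret. \citet{txx} study a tradeoff between privacy and queries for a single learner. An older relative is the theorem of \citet{saari}, that convergent price mechanisms given by difference or differential equations must use derivatives of excess demand.

\textbf{Main idea: a rival's estimation error is a natural experiment.} Shifts of one curve trace out another, as \citet{working} observed for supply and demand. Here seller $j$'s estimation errors trace out seller $i$'s best response. Let $D_{i,k}$ measure the public uncertainty about the equilibrium at round $2^k$ that is due to seller $i$. Roughly, seller $i$ can hide how it responds to seller $j$ only if $\sum_k(D_{j,k}/D_{i,k})^2<\infty$.

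Regret confines all these uncertainties to a narrow window. At round $T$ they are at most of order $\sqrt{R(T)/T}$, because prices must be near equilibrium. They are at least of order $1/\sqrt{R(T)}$, because precision requires costly experiments. The ratio of the two bounds is $\omega(T)$. So a chain of sellers, each hiding its response to the next, can have $m$ steps only if $\sum_k\omega(2^k)^{-2/m}<\infty$.

The difficulty is to prove this for arbitrary policies, whose posteriors may be heavy-tailed or multimodal and whose prices may carry coded messages. Our tool is a transfer inequality (Lemma \ref{lem:transfer}). It is combined with two known ideas: public communication preserves independence, which is the rectangle property of protocols \citep{kush}, and regret bounds Fisher information, as in the van Trees argument of \citet{kz} (see also \citealp{gill}).

\subsection{Contributions}

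All three results hold under the assumptions above, for the budgets described in the abstract.

\textbf{(1) Low regret forces full disclosure.} If $\sum_TR(T)^{-2}=\infty$, then every policy with regret $O(R(T))$ admits an estimator that uses prices alone and is consistent for almost every parameter.

\textbf{(2) The exact tradeoff.} One family of series gives the largest number of hidden dimensions (Theorem \ref{thm:main}). The necessary and sufficient conditions coincide, including at the thresholds.

\textbf{(3) A matching policy.} The optimum is attained by dividing the sellers into tiers and solving for the equilibrium by Gaussian elimination, with more noise in each successive tier.

\textbf{Notation.} We write $[N]=\{1,\dots,N\}$. The subscripts $-i$ and $-ij$ omit the indicated sellers. Norms are Euclidean, gradients are row vectors, $e_j$ is a coordinate vector, and $a\wedge b=\min(a,b)$. Constants $c,C>0$, and those in $\asymp$ and $O(\cdot)$, may change between lines. They may depend on the model, budget, policy and prior, but never on time.

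\textbf{Organization of the paper.} Section \ref{sec:model} gives the model and Section \ref{sec:alg} the policy. Section \ref{sec:main} states the main theorem and outlines its proof, and Section \ref{sec:lim} discusses its scope. The appendices contain the complete proofs.

\section{Problem Setting}\label{sec:model}

There are $N\ge2$ sellers. Seller $i$ has a nondegenerate compact price interval $\cP_i\subset[0,\infty)$ and an unknown parameter $\theta_i=(-\beta_i,\gamma_i)\in\Theta_i\subset\R^N$, with $-\beta_i<0$ in coordinate $i$. Put $\cP=\prod_i\cP_i$ and $\Theta=\prod_i\Theta_i$. In each round $t=1,2,\dots$:
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt]
\item Seller $i$ posts $p_i^{(t)}\in\cP_i$, a measurable function of all past prices, its own past demands and its own random seed. The seeds are independent of each other and of $\theta$.
\item The vector $p^{(t)}$ becomes public. Seller $i$ privately observes a demand $y_i^{(t)}$ with density
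\[
y\longmapsto\exp\{y\langle\theta_i,p^{(t)}\rangle-b_i(\langle\theta_i,p^{(t)}\rangle)\}
\]
with respect to a fixed measure. Its mean is $\mu_i(\langle\theta_i,p^{(t)}\rangle)$, where $\mu_i=b_i'$ is the known link.
\end{enumerate}
A \emph{policy} is any profile of $N$ such rules. The rules may differ, may be designed jointly, and may encode messages in prices.

\begin{assumption}[Demand]\label{as:demand}
Each $\Theta_i$ is compact and convex with nonempty interior. Each $b_i$ is finite on $\R$, and $0<\mu_i'\le L_\mu$. Given the past and the current prices, the $N$ demands are independent.
\end{assumption}

Thus $\mu_i$ is smooth. The noise $\eta_i^{(t)}=y_i^{(t)}-\mu_i(\langle\theta_i,p^{(t)}\rangle)$ is conditionally subgaussian with variance proxy $L_\mu$, because $b_i''\le L_\mu$. Let $\rev_i(p)=p_i\mu_i(\langle\theta_i,p\rangle)$, and let $\Gamma_i(p_{-i},\theta_i)$ be its maximizer over $p_i\in\cP_i$.

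\begin{assumption}[Best responses]\label{as:game}
For all $\theta\in\Theta$ and $p\in\cP$, we have $\partial^2_{p_i}\rev_i(p)<0$ and $\Gamma_i(p_{-i},\theta_i)\in\inter\cP_i$. The operator $\Gamma(\cdot,\theta)=(\Gamma_i)_{i\in[N]}$ is $L_\Gamma$-Lipschitz, for a constant $L_\Gamma<1$.
\end{assumption}

By compactness, revenues are uniformly strongly concave in the own price. By the implicit function theorem, $\Gamma$ is smooth in $(p,\theta)$.

\begin{assumption}[Identifiability]\label{as:id}
For every $i$ and $p_{-i}$, the map $\theta_i\mapsto(\Gamma_i,\nabla_{p_{-i}}\Gamma_i)\in\R^N$ is injective on $\Theta_i$ and has a nonsingular Jacobian.
\end{assumption}

\begin{example}[Linear demand]
For $\mu_i(u)=\alpha_i+u$ with $\alpha_i>0$, we have $\Gamma_i=(\alpha_i+\langle\gamma_i,p_{-i}\rangle)/(2\beta_i)$. Then $\Gamma_i-\langle\nabla\Gamma_i,p_{-i}\rangle=\alpha_i/(2\beta_i)$ and $\gamma_i=2\beta_i\nabla\Gamma_i$, so Assumption \ref{as:id} holds.
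\end{example}

\begin{example}[Binary demand]
Let $\mu_i$ be logistic, and let $u$ be the index at the best response. Then $\beta_i\Gamma_i=1+e^u$ and $\nabla\Gamma_i=\mu_i(u)\gamma_i/\beta_i$. Hence $\langle\nabla\Gamma_i,p_{-i}\rangle/\Gamma_i=\mu_i(u)+u\mu_i'(u)$, whose derivative $\mu_i'(u)(2-u\tanh(u/2))$ is positive on $[-2,2]$. If $u$ stays in this range, we recover $u$, $\beta_i$ and $\gamma_i$ smoothly, so Assumption \ref{as:id} holds.
\end{example}

\subsection{Regret and Nash equilibrium}

We use the dynamic benchmark
\[
\Reg_i(T)=\E_\theta\sum_{t=1}^T\Big[\max_{z\in\cP_i}\rev_i(z,p_{-i}^{(t)})-\rev_i(p^{(t)})\Big].
\]
Put $F_i(p,\theta_i)=p_i-\Gamma_i(p_{-i},\theta_i)$. The unique NE $\ps=\ps(\theta)$ is the zero of $F=(F_i)_i$, and it is smooth in $\theta$. Let $A=A(\theta)$ be the matrix with rows $A_i=\nabla_pF_i(\ps,\theta_i)$. It has unit diagonal and $\|I-A\|\le L_\Gamma$, so all its principal minors are positive.

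The one-round regret of seller $i$ is $\asymp F_i(p,\theta_i)^2$, and $(1-L_\Gamma)\|p-\ps\|\le\|F(p,\theta)\|\le2\|p-\ps\|$. Therefore
\begin{equation}\label{eq:regdist}
\sum_{i}\Reg_i(T)\asymp\sum_{t\le T}\E_\theta\|p^{(t)}-\ps\|^2 .
\end{equation}

A \emph{budget} is a function $R(T)=\omega(T)\sqrt T$, where $\omega\ge1$ is nondecreasing and $\omega(2T)/\omega(T)\to1$. We write $\omega_k=\omega(2^k)$. A policy has \emph{rate} $R$ if $\Reg_i(T)\le CR(T)$ for all $i$, $T$ and $\theta\in\Theta$. No policy improves on the order $\sqrt T$ (Remark \ref{rem:lower}).

\subsection{Hidden dimensions}

The observer sees all prices, and knows the policy, the links and $\Theta$. Draw $\theta$ uniformly from $\Theta$, and let $\pi_\infty$ be its conditional law given the entire price sequence.

\begin{definition}
A policy \emph{hides at most $d$ dimensions} if, almost surely, $\pi_\infty$ is carried by a Borel set of Hausdorff dimension at most $d$. It \emph{hides at least $d$ dimensions} if, almost surely, $\pi_\infty$ gives mass zero to every Borel set of dimension less than $d$.
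\end{definition}

Any prior with a positive density gives the same definition. The next lemma shows that all rivals of seller $i$, pooling their private information, learn exactly as much about $\theta_i$ as the observer does.

\begin{lemma}\label{lem:indep}
Under Assumption \ref{as:demand} and any product prior, for every $t\le\infty$, the sellers' private data (parameter, seed and demands through round $t$) are independent given the prices through round $t$.
\end{lemma}

\section{Algorithm}\label{sec:alg}

\textbf{Tiers and hidden coordinates.} Split $1,\dots,N$ into consecutive nonempty tiers $0,\dots,m$ of sizes $n_0,\dots,n_m$, and let $g(i)$ be the tier of seller $i$. Factor
\[
A=\mathsf S\mathsf L\mathsf U,
\]
with $\mathsf S$ diagonal, $\mathsf L$ unit lower triangular and $\mathsf U$ unit upper triangular. The vector $\ps$ and the free entries of $\mathsf L$ and $\mathsf U$ form smooth coordinates on $\inter\Theta$ (Appendix \ref{app:upper}). The \emph{hidden coordinates} are the entries $\mathsf L_{ij}$ with $g(j)<g(i)$. There are $\sum_{g<g'}n_gn_{g'}$ of them.

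\textbf{Scales.} In epoch $k$ we use
\[
h_k=c_0\,\omega_k^{1/2}2^{-k/4},\qquad \sigma_k=\omega_k^{-1/2}2^{-k/4},\qquad r_k=\sqrt{\sigma_k},\qquad s_{g,k}=r_k\,\omega_k^{g/m}.
\]
The constant $c_0>0$ makes every $h_k$ at most half the length of every price interval. Experiments of size $h_k$ give private estimates of accuracy $\sigma_k$. We also allow a single tier, with $m=0$, $\omega\equiv1$ and $s_{0,k}=r_k$.

\textbf{Elimination through prices.} Let $Y_1,\dots,Y_{i-1}\in\R^{N+1}$ be rows such that $Y_j$ begins with $j-1$ zeros followed by a one. Given $w\in\R^{N+1}$, subtract the combination of these rows that clears its first $i-1$ entries, and divide by the $i$-th entry of the result. Call the outcome $\Phi_i(w;Y_{<i})$, and set it to $e_i$ if the divisor is zero. A seller publishes a real number by posting its image under a fixed increasing bijection $\R\to\inter\cP_i$ for one round, while the others post their reference prices.

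\begin{algorithm}[ht]
\caption{Tiered noisy elimination}\label{alg}
Start from a fixed public reference vector $q\in\cP$. For epochs $k=1,2,\dots$:
\begin{enumerate}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Probe.} Post $q$ for $2^k$ rounds. For each $j$, post $q\pm h_ke_j$ for $2^k$ rounds, using the plus sign whenever it is feasible. Seller $i$ privately computes the maximum likelihood estimate $\hat\theta_i\in\Theta_i$ from these rounds alone.
\item \textbf{Repair.} Repeat $k^2$ times: seller $i$ posts $\Gamma_i(q_{-i},\hat\theta_i)$ if $|F_i(q,\hat\theta_i)|>r_k$ and posts $q_i$ otherwise, and the posted vector becomes $q$.
\item \textbf{Eliminate.} For $i=1,\dots,N$, seller $i$ forms $\hat W_i=\big(\nabla_pF_i(q,\hat\theta_i),\,F_i(q,\hat\theta_i)/r_k\big)$. It adds independent $\mathcal N(0,s_{g(i),k}^2)$ noise to entries $i+1,\dots,N+1$ of $\Phi_i(\hat W_i;Y_{<i})$ and publishes the result $Y_i$.
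\item \textbf{Update.} Solve the triangular system $\langle Y_i,(z,1)\rangle=0$, $i\in[N]$. Replace $q$ by the projection of $q+r_kz$ onto $\cP$.
\end{enumerate}
\end{algorithm}

\section{Regret and Secrecy Analysis}\label{sec:main}

For an integer $m\ge1$, put
\[
\Sigma_m=\sum_{k\ge0}\omega_k^{-2/m},\qquad
\tur(N,m)=\max_{n_1+\dots+n_m=N}\ \sum_{g<g'}n_gn_{g'},
\]
where the $n_g$ are nonnegative integers. Thus $\tur(N,m)$ is the Tur\'an number: the number of edges of the balanced complete $m$-partite graph on $N$ vertices.

\begin{theorem}[Regret cost of secrecy]\label{thm:main}
Let Assumptions \ref{as:demand}--\ref{as:id} hold, let $R$ be a budget, and let $m\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\Sigma_m=\infty$, every policy of rate $R$ hides at most $\tur(N,m)$ dimensions. If $\Sigma_1=\infty$, every such policy admits estimators $\tilde\theta_T(p^{(1)},\dots,p^{(T)})$ with $\PP_\theta(\tilde\theta_T\to\theta)=1$ for Lebesgue-almost every $\theta\in\Theta$.
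\item If $\Sigma_m<\infty$ and $m<N$, then Algorithm \ref{alg} with tiers $0,\dots,m$ has rate $R$. Parameters that differ only in their hidden coordinates induce mutually absolutely continuous laws of the infinite price sequence. With balanced tiers, the policy hides at least $\tur(N,m+1)$ dimensions.
\end{enumerate}
The single-tier algorithm has rate $\sqrt T$. Consequently, if $m$ is the least positive integer with $\Sigma_m=\infty$, the largest number of dimensions hidden by a policy of rate $R$ is exactly $\tur(N,m)$.
\end{theorem}

By Cauchy condensation, $\Sigma_1$ converges exactly when $\sum_TR(T)^{-2}$ does. For $\omega(T)=(1+\log T)^a$, the series $\Sigma_m$ diverges exactly when $m\ge2a$. This gives the following.

\begin{corollary}
Let Assumptions \ref{as:demand}--\ref{as:id} hold. Some policy of rate $R$ prevents almost sure recovery of $\theta$ from prices if and only if
\[
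\sum_{T\ge1}R(T)^{-2}<\infty .
\]
At rate $\sqrt T(1+\log T)^a$ with $a\ge0$, the largest number of hidden dimensions is $\tur(N,\max\{1,\lceil2a\rceil\})$.
\end{corollary}

\begin{proof}[\bf Proof sketch for Theorem \ref{thm:main}]
Fix a product prior. Let $\cF_k$ be generated by the prices through round $2^k$, and let $\pi_{i,k}$ be the law of $\theta_i$ given $\cF_k$. Draw $\theta_i^{[k]}\sim\pi_{i,k}$ using fresh independent randomness, and define
\[
D_{i,k}=\big\|\ps(\theta)-\ps(\theta_i^{[k]},\theta_{-i})\big\| .
\]
The regret budget bounds this displacement from both sides.

\begin{lemma}\label{lem:window}
Let Assumptions \ref{as:demand} and \ref{as:game} hold. Suppose that the policy has rate $R$, and that the prior is a product of smooth densities compactly supported in the sets $\inter\Theta_i$. Then, for all $i$, $k$ and $\delta>0$,
\[
\E D_{i,k}^2\le C\omega_k2^{-k/2},\qquad \PP(D_{i,k}\le\delta)\le C\delta\,\omega_k^{1/2}2^{k/4}.
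\]
\end{lemma}

Next we describe the ambiguities that cannot persist. Take $\theta^0,\theta^1\in\inter\Theta$ with the same equilibrium $x^0$, and put $a_l^b=\nabla_pF_l(x^0,\theta_l^b)$. Call $(i,j)$, with $i\ne j$, an \emph{arc} if the $N$ rows
\begin{equation}\label{eq:arc}
a_i^0,\quad a_i^1,\quad a_l^{b_l}\ \ (l\ne i,j)
\end{equation}
are linearly independent for every choice of $b_l\in\{0,1\}$. Informally, the two types of seller $i$ respond differently to a shift in seller $j$'s best response. Call $(\theta^0,\theta^1)$ an \emph{$m$-chain} if it has arcs $(i_0,i_1),\dots,(i_{m-1},i_m)$. Sellers may repeat.

\begin{proposition}\label{prop:chain}
Let Assumptions \ref{as:demand} and \ref{as:game} hold. If the policy has rate $R$ and $\Sigma_m=\infty$, then almost surely no two points in the support of $\pi_\infty$ form an $m$-chain.
\end{proposition}

To prove it, we show that if such an ambiguity persists, the typical size of $D_{i,k}$ drops along each arc by a factor $\bar\epsilon_k$. These factors come from the increments of bounded martingales, so they are square-summable. Lemma \ref{lem:window} forces $\bar\epsilon_k^{\,m}\ge c/\omega_k$, and hence $\Sigma_m<\infty$.

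For (a), we attach a directed graph on the sellers to the support of $\pi_\infty$. Its number of edges bounds the hidden dimension. By Proposition \ref{prop:chain} it has no walk with $m$ edges, so it is $m$-partite.

For (b), changing the hidden coordinates adds to seller $i$'s equation a combination of equations from earlier tiers. Elimination removes this combination, up to the noise of those tiers, and seller $i$'s own noise is larger by a factor $\omega_k^{1/m}$. Epoch $k$ therefore contributes a squared Hellinger distance of order $\omega_k^{-2/m}$, which is summable.
\end{proof}

\begin{remark}[Without identifiability]
Part (a) uses Assumption \ref{as:id} only in its last step. Without that assumption, its conclusions hold for $(\ps,A)$ in place of $\theta$. In particular, when $\Sigma_1=\infty$, prices reveal the slope of every best response at equilibrium.
\end{remark}

\section{Limitations and future directions}\label{sec:lim}

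Our notion of secrecy is asymptotic and weak, since it only excludes exact recovery. This makes the impossibility result strong, but part (b) does not say that the leakage is small. We give no finite-sample rate for the observer, and we do not optimize the dependence of the regret constant on $N$. Policies tuned to a single known horizon are not covered. Algorithm \ref{alg} uses a common schedule and coded prices. It shows that the bound is exact, and we make no claim that sellers have an incentive to follow it.

The observer is computationally unrestricted and knows the links and the policy, whereas \citet{source} keep the links private. They also allow correlated demand shocks. Lemma \ref{lem:indep} can fail under such correlation, or when sellers share a secret key. Whether correlated shocks alone restore secrecy at regret $O(\sqrt T)$ is a natural next question.

\appendix

\section{Proof of Lemma \ref{lem:indep}}

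Realize $y_i^{(t)}$ as a function of $\langle\theta_i,p^{(t)}\rangle$ and a uniform random variable, with these variables independent over $i$ and $t$. Let $\zeta_i$ collect $\theta_i$, the seed of seller $i$ and its uniform variables. The $\zeta_i$ are independent, and $p_i^{(t)}$ is a function of $\zeta_i$ and earlier prices.

Suppose the $\zeta_i$ are independent given the prices before round $t$. Then so are the pairs $(\zeta_i,p_i^{(t)})$. Conditioning each of several independent pairs on its own second coordinate preserves independence. Induction gives conditional independence for finite $t$, and martingale convergence gives it for $t=\infty$. Given the prices, the private data of seller $i$ are a function of $\zeta_i$. \qed

\section{Proof of Lemma \ref{lem:window}}

\textbf{Upper bound.} Let $t=2^k$, and let $\bar p_t$ be the average of the first $t$ price vectors. By \eqref{eq:regdist} and Jensen's inequality,
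\begin{equation}\label{eq:avg}
\E\|\bar p_t-\ps\|^2\le CR(t)/t .
\end{equation}
By Lemma \ref{lem:indep}, $(\theta_i^{[k]},\theta_{-i})$ and $\theta$ have the same law given $\cF_k$. Both equilibria in the definition of $D_{i,k}$ therefore satisfy \eqref{eq:avg}, and the first bound follows. Note that \eqref{eq:avg} holds under any prior, so $\ps$ is always $\cF_\infty$-measurable up to null sets.

\textbf{A direction that is hard to learn.} Pick $l\ne i$ and move $\theta_i$ in the direction $\ps_le_i-\ps_ie_l$. At the fixed price vector $\ps$, this leaves $u=\langle\theta_i,\ps\rangle$ unchanged. It changes the marginal revenue $\mu_i(u)-\beta_i\ps_i\mu_i'(u)$ at the rate $\ps_i\ps_l\mu_i'(u)>0$. So $\Gamma_i$ increases at a positive rate, and $\ps_i$ increases at that rate times $(A^{-1})_{ii}>0$. Rescaling the direction gives a smooth field $V(\theta)\in\R^N$ with
\[
\langle V,\ps\rangle=0,\qquad\langle V,\nabla_{\theta_i}\ps_i\rangle=1 .
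\]

\textbf{Integration by parts.} Let $\hat z$ be any function of the first $t$ prices, $\theta_{-i}$ and independent randomness. Let $\chi(z)=\max\{-2\delta,z\wedge2\delta\}$, and let $\varphi$ be the prior density. Fix the seeds, the demands, $\theta_{-i}$ and the extra randomness. This fixes the prices and $\hat z$. Integrating by parts in $\theta_i$, and then over the fixed variables, gives
\begin{align*}
\PP(|\ps_i-\hat z|<2\delta)&=\E\big\langle V,\nabla_{\theta_i}\chi(\ps_i-\hat z)\big\rangle\\
&=-\E\Big[\chi(\ps_i-\hat z)\Big(\frac{\operatorname{div}_{\theta_i}(\varphi V)}{\varphi}+\sum_{s\le t}\eta_i^{(s)}\langle V,p^{(s)}-\ps\rangle\Big)\Big].
\end{align*}
The first term in parentheses has bounded $L^1$ norm. Given $\theta$, the sum is a martingale. By \eqref{eq:regdist}, its second moment is at most $C\bar R_t$, where $\bar R_t$ is the prior average of $\sum_j\Reg_j(t)$. Hence
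\begin{equation}\label{eq:small}
\PP(|\ps_i-\hat z|\le\delta)\le C\delta(1+\bar R_t)^{1/2}.
\end{equation}
Take $\hat z=\ps_i(\theta_i^{[k]},\theta_{-i})$ and use $\bar R_t\le CR(t)$. \qed

\begin{remark}\label{rem:lower}
Inequality \eqref{eq:small} holds for every policy and every $t$. Take $\hat z=(\bar p_t)_i$ and $\delta=C((1+\bar R_t)/t)^{1/2}$. By \eqref{eq:regdist} and Markov's inequality, its left side is at least $1/2$. Hence $1+\bar R_t\ge c\sqrt t$.
\end{remark}

\section{Proof of Proposition \ref{prop:chain}}

Fix an $m$-chain with sellers $i_0,\dots,i_m$. Let $Q_l^b$ be the open ball of radius $\varepsilon$ around $\theta_l^b$, and put $Q_l=Q_l^0\cup Q_l^1$. Take $\varepsilon$ so small that the closed balls lie in $\inter\Theta_l$, that $Q_i^0\cap Q_i^1=\emptyset$ for $i\in\{i_0,\dots,i_{m-1}\}$, and that Lemma \ref{lem:geometry} below applies. Constants may depend on the chain. We shall prove that
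\begin{equation}\label{eq:null}
\PP\big(\pi_{l,\infty}(Q_l^b)>0\text{ for all }l,b\big)=0 .
\end{equation}
This suffices. The set of all $m$-chains is covered by countably many of these products of balls, by the Lindel\"of property. If a chain in the support of $\pi_\infty$ lies in one such product, then every ball of that product has positive posterior mass.

\subsection*{Step 1: The two types move in opposite directions}

\begin{lemma}\label{lem:geometry}
For small enough $\varepsilon$, the following holds for each arc $(i,j)$. Put $u(p)=F_i(p,\theta_i^0)+F_i(p,\theta_i^1)$. Fix $\theta_l\in Q_l$ for $l\ne i$, and $\theta_j'\in Q_j$. There is a Borel function $\psi:\R\to\{-1,0,1\}$ with this property. For $b\in\{0,1\}$ and every $\vartheta\in Q_i^b$, the points $x=\ps(\vartheta,\theta_{-i})$ and $y=\ps(\vartheta,\theta_j',\theta_{-ij})$ satisfy
\[
|u(y)-u(x)|\ge c\|y-x\|,
\]
and $\psi=(-1)^b\sign(u(y)-u(x))$ on the open interval between $u(x)$ and $u(y)$.
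\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\varepsilon$. Choose labels $b_l$ with $\theta_l\in Q_l^{b_l}$. Define the column vector $d^b$ by letting $w\,d^b$ be the determinant of the matrix with $a_i^b$ in row $i$, $w$ in row $j$, and $a_l^{b_l}$ in every other row $l$. Every profile that mixes coordinates of $\theta^0$ and $\theta^1$ has equilibrium $x^0$ and $\det A>0$. Together with \eqref{eq:arc}, this gives
\[
a_j^{b_j}d^b>0,\qquad a_i^bd^b=0,\qquad a_i^1d^0=-a_i^0d^1=:\delta_0\ne0 .
\]

Suppose $x\ne y$, as otherwise there is nothing to check. Both points are within $C\varepsilon$ of $x^0$, and both solve the equilibrium equations of all sellers other than $j$. By the mean value theorem, each of the rows $a_i^b$ and $a_l^{b_l}$ ($l\ne i,j$) maps $y-x$ to $O(\varepsilon\|y-x\|)$. These rows are independent, and $d^b$ spans their common kernel. So $y-x=zd^b+O(\varepsilon|z|)$ for a scalar $z$ with $|z|\asymp\|y-x\|$. Since $F_j(x,\theta_j)=0$, for small $\varepsilon$ we get
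\begin{equation}\label{eq:signs}
\sign F_j(y,\theta_j)=\sign z,\qquad u(y)-u(x)=(-1)^b\delta_0z+O(\varepsilon|z|).
\end{equation}
This proves the inequality.

Let $\Lambda=\{p\in\cP:F_l(p,\theta_l)=0\text{ for }l\ne i\}$, and define $\Lambda'$ with $\theta_j'$ in place of $\theta_j$. By contraction, each of these sets has exactly one point for each $p_i\in\cP_i$. For two points $p,p'$ of the same set and any type of seller $i$, contraction also gives
\[
|\Gamma_i(p_{-i})-\Gamma_i(p'_{-i})|^2+\|p_{-i}-p'_{-i}\|^2\le L_\Gamma^2\big(|p_i-p_i'|^2+\|p_{-i}-p'_{-i}\|^2\big).
\]
So both sets are Lipschitz curves, along which every function $F_i(\cdot,\vartheta)$, $\vartheta\in\Theta_i$, increases strictly with $p_i$. The same is then true of $u$. Define
\[
\psi(u(p))=\sign(\delta_0)\sign F_j(p,\theta_j)\qquad(p\in\Lambda'),
\]
and extend $\psi$ by its endpoint values outside the interval $u(\Lambda')$. By \eqref{eq:signs}, it has the required value at $u(y)$.

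A zero $o$ of $F_j(\cdot,\theta_j)$ on $\Lambda'$ lies on both curves. We have $F_i(o,\vartheta)\ne0$, since otherwise $x=o=y$. By monotonicity along each curve, $u(o)$ is strictly above both $u(x)$ and $u(y)$, or strictly below both. Hence $\psi$ is constant between $u(x)$ and $u(y)$.
\end{proof}

\subsection*{Step 2: The transfer inequality}

Suppose that \eqref{eq:null} fails. Replace the uniform prior by a product of smooth densities $\varphi_l$ that are positive exactly on $Q_l$. The new law of prices has density proportional to $\prod_l\int\varphi_l\,d\pi_{l,\infty}$ with respect to the old one, and the new posteriors are proportional to $\varphi_l\,d\pi_{l,\infty}$. So the event in \eqref{eq:null} has positive probability under the new prior too. We use this prior for the rest of the proof.

For $i\in\{i_0,\dots,i_{m-1}\}$, let $B_i=\one\{\theta_i\in Q_i^1\}$ and $M_{i,k}=\E[B_i\mid\cF_k]$. With positive probability, all these martingales have limits in $(0,1)$. A $[0,1]$-valued martingale is absorbed at $0$ and at $1$. So there is $\eta>0$ for which
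\[
\tau=\inf\{k\ge0:M_{i,k}\notin[\eta,1-\eta]\text{ for some such }i\}
\]
satisfies $\PP(\tau=\infty)>0$.

Let $\tilde M_{i,k}$ equal $M_{i,k}$ for $k<\tau$, and $B_i$ for $k\ge\tau$. This is a bounded martingale in the filtration that also reveals $B_i$ at time $\tau$. Its increments $\xi_{i,k}=\tilde M_{i,k+1}-\tilde M_{i,k}$ vanish on $\{\tau\le k\}$, and $\sum_k\E\xi_{i,k}^2\le1$. Put
\[
\epsilon_k=2^{-k}+\max_i\|\xi_{i,k}\|_{L^2},\qquad\text{so that}\qquad\sum_k\epsilon_k^2<\infty .
\]

\begin{lemma}[Transfer inequality]\label{lem:transfer}
For each arc $(i,j)=(i_r,i_{r+1})$, each $k\ge0$ and each $w>0$,
\[
\E\big[\one_{\{\tau>k,\ D_{i,k}\le cw\}}\,(w\wedge D_{j,k})\big]\le C\sum_{n\ge k}\epsilon_n\big\|\one_{\{\tau>n\}}(w\wedge D_{i,n})\big\|_{L^2},
\]
where $c$ and $C$ do not depend on $k$ or $w$.
\end{lemma}

\begin{proof}
On $\{\tau>k\}$, let $\nu^b$ be the law of $u(\ps(\vartheta,\theta_{-i}))$ when $\vartheta\sim\pi_{i,k}(\cdot\mid Q_i^b)$. Define
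\[
\Delta_k(\theta_{-i})=\sup_f\Big|\int f\,d\nu^1-\int f\,d\nu^0\Big|,
\]
where $f$ ranges over the $1$-Lipschitz functions with $\sup f-\inf f\le4w$. A countable family gives the same supremum. We bound $\E[\one_{\{\tau>k\}}\Delta_k]$ from above and from below.

\emph{Upper bound.} Let $\cG_n=\cF_n\vee\sigma(\theta_{-i})$ and $X=f(u(\ps(\theta)))$. By Lemma \ref{lem:indep}, the law of $\theta_i$ given $\cG_n$ is $\pi_{i,n}$, for all $n\le\infty$. Thus, on $\{\tau>k\}$,
\[
M_{i,k}(1-M_{i,k})\Big(\int f\,d\nu^1-\int f\,d\nu^0\Big)=\E[(B_i-M_{i,k})X\mid\cG_k].
\]
On the same event, with bounded partial sums,
\[
B_i-M_{i,k}=\sum_{n\ge k}\xi_{i,n}+\one_{\{\tau=\infty\}}(B_i-M_{i,\infty}).
\]
The last term contributes nothing, because it has mean zero given $\cG_\infty$, and $X$ is $\cG_\infty$-measurable by \eqref{eq:avg}.

Since $\E[\tilde M_{i,n}\mid\cG_n]=M_{i,n}=\E[B_i\mid\cG_n]$ for every $n$, we have $\E[\xi_{i,n}\mid\cG_n]=0$. In the $n$-th term we may therefore replace $X$ by $X-\E[X\mid\cG_n]$. Uniformly in $f$,
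\[
|X-\E[X\mid\cG_n]|\le C\int w\wedge\|\ps(\theta)-\ps(\vartheta,\theta_{-i})\|\,\pi_{i,n}(d\vartheta)=C\,\E[w\wedge D_{i,n}\mid\theta,\cF_\infty].
\]
Take the supremum over $f$ and then expectations. The inequalities of Cauchy--Schwarz and Jensen give
\begin{equation}\label{eq:up}
\E[\one_{\{\tau>k\}}\Delta_k(\theta_{-i})]\le C\sum_{n\ge k}\epsilon_n\big\|\one_{\{\tau>n\}}(w\wedge D_{i,n})\big\|_{L^2}.
\end{equation}

\emph{Lower bound.} On $\{\tau>k\}$, condition on $\cF_k$, $\theta_{-i}$, $\theta_i^{[k]}$ and $\theta_j^{[k]}$. Then $\theta_i\sim\pi_{i,k}$. Take $\psi$ from Lemma \ref{lem:geometry} with $\theta_j'=\theta_j^{[k]}$. Let $J$ be the interval of length $4w$ centered at $u(\ps(\theta_i^{[k]},\theta_{-i}))$, and let $f$ be an antiderivative of $\psi\one_J$. This $f$ is allowed in the definition of $\Delta_k$.

For $\theta_i\in Q_i^b$, put $x=\ps(\theta)$ and $y=\ps(\theta_j^{[k]},\theta_{-j})$. By Lemma \ref{lem:geometry}, $(-1)^b[f(u(y))-f(u(x))]$ is the length of the part of $J$ between $u(x)$ and $u(y)$. If $D_{i,k}\le cw$, with $c$ small, then $u(x)$ is within $w$ of the center of $J$. Therefore
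\[
(-1)^b[f(u(y))-f(u(x))]\ge c\,\one_{\{D_{i,k}\le cw\}}(w\wedge D_{j,k}).
\]
Average this over $\theta_i\sim\pi_{i,k}(\cdot\mid Q_i^b)$, and add the results for $b=0,1$. The left sides sum to at most $\Delta_k(\theta_j^{[k]},\theta_{-ij})+\Delta_k(\theta_{-i})$. The right side is nonnegative, so its two averages sum to at least its average under $\pi_{i,k}$. Finally, $(\theta_j^{[k]},\theta_{-ij})$ and $\theta_{-i}$ have the same law given $\cF_k$. Taking expectations and using \eqref{eq:up} proves the lemma.
\end{proof}

\subsection*{Step 3: Iteration along the chain}

Put $\kappa=4^{-m}/(20m)$ and
\[
\bar\epsilon_k=\sum_{n\ge0}2^{-\kappa|n-k|}\epsilon_n,\qquad\rho_{r,k}=\bar\epsilon_k^{\,r}\,\omega_k^{1/2}2^{-k/4}\quad(0\le r\le m).
\]
By Young's inequality, $\sum_k\bar\epsilon_k^2<\infty$. For $n\ge k$ we have $\bar\epsilon_n\le2^{\kappa(n-k)}\bar\epsilon_k$ and $\omega_n\le C2^{(n-k)/10}\omega_k$. Hence
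\begin{equation}\label{eq:decay}
\rho_{r,n}\le C2^{-(n-k)/10}\rho_{r,k}\qquad(n\ge k).
\end{equation}
We claim that, with $\alpha_r=2\cdot4^{-r}$,
\begin{equation}\label{eq:moment}
\sup_k\E\big[\one_{\{\tau>k\}}(D_{i_r,k}/\rho_{r,k})^{\alpha_r}\big]<\infty\qquad(0\le r\le m).
\end{equation}
The case $r=0$ is Lemma \ref{lem:window}. Assume the claim for some $r<m$, and write $\alpha=\alpha_r$ and $(i,j)=(i_r,i_{r+1})$. Apply Lemma \ref{lem:transfer} with $w=v\rho_{r,k}$, where $v\ge1$. We have $(w\wedge D)^2\le w^{2-\alpha}D^\alpha$ and $\kappa\le\alpha/20$. By \eqref{eq:decay} and \eqref{eq:moment}, the right side of the lemma is at most
\[
Cw^{1-\alpha/2}\sum_{n\ge k}\epsilon_n\rho_{r,n}^{\alpha/2}\le Cv^{1-\alpha/2}\rho_{r,k}\sum_{n\ge k}\epsilon_n2^{-\alpha(n-k)/20}\le Cv^{1-\alpha/2}\rho_{r+1,k}.
\]
If $D_{j,k}>v\rho_{r+1,k}$, then $w\wedge D_{j,k}\ge cv\rho_{r+1,k}$, because $\bar\epsilon_k$ is bounded. Markov's inequality gives
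\[
\PP(\tau>k,\ D_{j,k}>v\rho_{r+1,k})\le\PP(\tau>k,\ D_{i,k}>cv\rho_{r,k})+Cv^{-\alpha/2}\le Cv^{-\alpha/2}.
\]
This bounds the moment of order $\alpha/4$ uniformly in $k$, which proves \eqref{eq:moment} for $r+1$.

By \eqref{eq:moment} for $r=m$, we can fix $v$ such that $\PP(\tau>k,\ D_{i_m,k}>v\rho_{m,k})\le\frac12\PP(\tau=\infty)$ for all $k$. Lemma \ref{lem:window} then gives
\[
\tfrac12\PP(\tau=\infty)\le\PP(D_{i_m,k}\le v\rho_{m,k})\le Cv\,\bar\epsilon_k^{\,m}\,\omega_k .
\]
So $\omega_k^{-2/m}\le C\bar\epsilon_k^2$, and $\Sigma_m<\infty$. This contradiction proves \eqref{eq:null}. \qed

\section{Proof of Theorem \ref{thm:main}(a)}

Return to the uniform prior. By Lemma \ref{lem:indep} and \eqref{eq:avg}, almost surely $\pi_\infty$ is a product measure, carried by interior parameters with a single equilibrium $x$. Fix such a realization for which the conclusion of Proposition \ref{prop:chain} holds. Let $S_i$ be the intersection of $\inter\Theta_i$ with the support of $\pi_{i,\infty}$. Then $\prod_iS_i$ has full mass, and $F_i(x,\vartheta)=0$ for all $\vartheta\in S_i$.

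Choose $\theta^0\in\prod_iS_i$ and put $A=A(\theta^0)$. For $i\ne j$, draw an edge $i\to j$ if $\nabla_pF_i(x,\vartheta)A^{-1}e_j\ne0$ for some $\vartheta\in S_i$.

\textbf{Step 1: The graph has no directed walk with $m$ edges.} Suppose it has one. If the graph has a directed cycle, select a shortest one, which has no chords. Otherwise select a path with $m$ edges. For each selected edge $i\to j$, let $\theta_i^1\in S_i$ witness that edge, and put $K_i=a_i^1A^{-1}$. For every other seller put $\theta_l^1=\theta_l^0$.

We show that each selected edge $i\to j$ is an arc of $(\theta^0,\theta^1)$. Given labels $b_l$, let $Z$ be the set of sellers $l\ne i,j$ that have a witness and have $b_l=1$. Multiply the rows in \eqref{eq:arc} by $A^{-1}$. Each $a_l^0$ becomes a coordinate vector. So the rows are independent exactly when the minor of $K$ with rows $\{i\}\cup Z$ and columns $\{j\}\cup Z$ is nonzero.

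For a chordless cycle, row $i$ vanishes on the columns $Z$. For a path in an acyclic graph, the submatrix is triangular when its rows and columns are listed in the order of the path. In both cases the minor is $\pm K_{ij}\det K_{ZZ}$. It is nonzero, because
\[
\det K_{ZZ}=\det A(\theta^1_Z,\theta^0_{-Z})/\det A>0 .
\]
Following the path, or going repeatedly around the cycle, we obtain an $m$-chain in the support. This contradicts Proposition \ref{prop:chain}.

\textbf{Step 2: Counting dimensions.} Label each seller by the number of edges in the longest walk that starts from it. The labels lie in $\{0,\dots,m-1\}$ and decrease strictly along edges. So there are at most $\tur(N,m)$ edges.

For $\vartheta\in S_i$, the row $\nabla_pF_i(x,\vartheta)$ lies in the span of $A_i$ and the rows $A_j$ with $i\to j$, and its $i$-th entry is one. It therefore lies in an affine space whose dimension is the out-degree of $i$. Hence $A(\theta)$ ranges over a subset of an affine space of dimension at most $\tur(N,m)$ as $\theta$ ranges over $\prod_iS_i$. By Assumption \ref{as:id} and compactness, $\theta$ is a Lipschitz function of $A(\theta)$ on this set. This proves the dimension bound.

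If $m=1$, there are no edges, and $\pi_\infty$ is a point mass. By martingale convergence, $\tilde\theta_T=\E[\theta\mid p^{(1)},\dots,p^{(T)}]$ converges to $\theta$ almost surely. Fubini's theorem gives the statement for almost every $\theta$. \qed

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:upper}

Let $q^{[k]}$ be the reference vector at the start of epoch $k$. Note that $r_k=2^{-k/8+o(k)}$. Steps 1 and 2 also cover the single-tier algorithm.

\textbf{Step 1: Private estimates.} Given $q^{[k]}$, the probe prices are deterministic. Let $G=\sum pp^\top$, summed over the probe rounds. A unit vector $v$ has a coordinate with $v_j^2\ge1/N$, and $\langle v,q\rangle^2+\langle v,q\pm h_ke_j\rangle^2\ge h_k^2v_j^2/2$. Hence $G\succeq c\sigma_k^{-2}I$.

The negative log-likelihood has Hessian at least $cG$ on the convex set $\Theta_i$. The optimality condition for $\hat\theta_i$ therefore gives
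\[
c\,\|G^{1/2}(\hat\theta_i-\theta_i)\|\le\Big\|G^{-1/2}\sum\eta_i^{(t)}p^{(t)}\Big\| .
\]
Each coordinate of the vector on the right is subgaussian with variance proxy $L_\mu$.

Let $\Xi$ be the sum of $1$, $\|\hat\theta-\theta\|/\sigma_k$, and the absolute values of the standardized Gaussian noises of the epoch. Every moment of $\Xi$ is bounded, uniformly in $k$, $q^{[k]}$ and $\theta$. So the \emph{good event} $\{\Xi\le2^{k/20}\}$ fails with probability at most $C2^{-k}$. On it, $\|\hat\theta-\theta\|\le2^{-k/5}$.

\textbf{Step 2: Regret.} Each repair round applies the contraction $\Gamma(\cdot,\hat\theta)$ with an error of at most $\sqrt Nr_k$. On the good event, for large $k$, the reference vector after repair thus satisfies $\|q-\ps\|\le Cr_k$. Define
\[
W_i=\big(A_i,\ A_i(q-\ps)/r_k\big),\qquad Y_i^*=\big(\mathsf U_i,\ \mathsf U_i(q-\ps)/r_k\big).
\]
Then $Y_i^*=\Phi_i(W_i;Y^*_{<i})$, with divisor $\mathsf S_{ii}$. These rows are bounded, and the divisors are bounded away from zero, uniformly over $\Theta$. So the maps $\Phi_i$ are uniformly Lipschitz on balls of a fixed radius around these exact arguments.

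Taylor's theorem and $r_k^2=\sigma_k$ give $\|\hat W_i-W_i\|\le C\Xi r_k$. Also $\Xi s_{m,k}\to0$ uniformly on the good event. By induction on $i$,
\begin{equation}\label{eq:Y}
\|Y_i-Y_i^*\|\le C\,\Xi\,s_{g(i),k}.
\end{equation}
The triangular system defined by $Y^*$ has solution $z=(\ps-q)/r_k$, and back substitution is Lipschitz on bounded sets. Thus $\|q^{[k+1]}-\ps\|\le C\Xi r_ks_{m,k}=C\Xi\sigma_k\omega_k$ on the good event, and
\begin{equation}\label{eq:q}
\E_\theta\|q^{[k+1]}-\ps\|^2\le C\omega_k2^{-k/2}.
\end{equation}
The regret of a round is at most $C\|p^{(t)}-\ps\|^2$. So the probe rounds of epoch $k$ cost $O(\omega_k2^{k/2})$, and its other rounds cost $O(k^2)$. Only epochs with $2^{k-1}\le T$ begin by round $T$. Summing over them gives regret $O(R(T))$.

\textbf{Step 3: One epoch reveals little.} Let $\theta$ and $\theta'$ differ only in their hidden coordinates, and mark quantities for $\theta'$ with a prime. The two parameters share $\ps$ and $\mathsf U$. For a common $q$ they share $Y^*$, and
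\begin{equation}\label{eq:leaf}
W_i'=c_iW_i+\sum_{j:\,g(j)<g(i)}c_{ij}Y_j^*,
\end{equation}
where $c_i=\mathsf S'_{ii}/\mathsf S_{ii}\ne0$ and $c_{ij}=\mathsf S'_{ii}(\mathsf L'_{ij}-\mathsf L_{ij})$. In tier $0$, the unit diagonal forces $A_i'=A_i$, so $\theta_i'=\theta_i$ by Assumption \ref{as:id}.

Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Given earlier prices, the law of the prices of epoch $k$ depends only on $q^{[k]}$ and the parameter. Let $H_k$ be the Hellinger distance between these laws under $\theta$ and $\theta'$. We claim that, for large $k$,
\begin{equation}\label{eq:hell}
\|q^{[k]}-\ps\|\le2^{-k/5}\quad\Longrightarrow\quad H_k^2\le C\big(\omega_k^{-2/m}+2^{-k}\big).
\end{equation}
Couple the private estimates so that $\hat\theta_i=\hat\theta_i'$ in tier $0$, and add $\|\hat\theta'-\theta'\|/\sigma_k$ to $\Xi$. By joint convexity of $H^2$, we may condition on both estimates and then average. Except with probability $C2^{-k}$, both estimation errors are at most $2^{-k/5}$. In that case nobody moves during repair under either parameter, since $2^{-k/5}=o(r_k)$.

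It remains to compare the published rows. Given $Y_{<i}$, the free entries of $Y_i$ are Gaussian under both parameters, with the same variance $s_{g(i),k}^2$. In tier $0$ the means agree. In a later tier, the definition of $\Phi_i$ gives
\[
\Phi_i(\hat W_i;Y_{<i})=\Phi_i\Big(c_i\hat W_i+\sum_{g(j)<g(i)}c_{ij}Y_j;\ Y_{<i}\Big).
\]
Let $Y_{<i}$ be generated under $\theta$. On the good event, \eqref{eq:Y} and \eqref{eq:leaf} place the first argument on the right within $C\Xi s_{g(i)-1,k}$ of $W_i'$. The same holds for $\hat W_i'$. By the Lipschitz property for $\theta'$, the two means differ by at most $C\Xi s_{g(i)-1,k}$.

Gaussians with covariance $s^2I$ whose means are at distance $d$ satisfy $H^2\le d^2/(8s^2)$. The expected squared Hellinger distance between the two conditional laws of $Y_i$ is therefore at most $C(\omega_k^{-2/m}+2^{-k})$. Now change the conditional laws from $\theta$ to $\theta'$ one at a time, starting with that of $Y_N$. The triangle inequality for $H$ proves \eqref{eq:hell}.

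\textbf{Step 4: The infinite sequence.} We use the Kabanov--Liptser--Shiryaev criterion \citep[Chapter VII, \S6]{shiryaev}. Suppose that two laws $P,P'$ of a random sequence are equivalent on each finite initial segment. Let $H_k$ be the Hellinger distance between their conditional laws of the $k$-th term given the earlier terms. If $\sum_kH_k^2<\infty$ holds $P$-almost surely, then $P\ll P'$.

Here finite histories have equivalent laws, because the demand densities are positive. By \eqref{eq:q} and the Borel--Cantelli lemma, the hypothesis of \eqref{eq:hell} holds for all large $k$, almost surely under either parameter. Since $\Sigma_m<\infty$, the two laws of the price sequence are mutually absolutely continuous.

\textbf{Step 5: Dimension.} The pair $(\ps,A)$ gives the value and the gradient of each $\Gamma_i$ at $\ps$. By Assumption \ref{as:id}, the map $\theta\mapsto(\ps,A)$ is injective and has an injective differential. Both sides have dimension $N^2$. Moreover, $A$ and $(\mathsf L,\mathsf U)$ determine each other smoothly, since $\mathsf S_{ii}=1/(\mathsf L\mathsf U)_{ii}$. So the coordinates of Section \ref{sec:alg} map $\inter\Theta$ diffeomorphically onto an open set.

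Let $d=\sum_{g<g'}n_gn_{g'}$. Given the other coordinates, the $d$ hidden ones have a Lebesgue density. By Step 4 and Bayes' formula, they still have one after conditioning on all prices as well. This conditional law gives mass zero to every set of Hausdorff dimension less than $d$. Since $\pi_\infty$ is a mixture of such laws, so does $\pi_\infty$. Balanced tiers give $d=\tur(N,m+1)$, which proves (b).

Finally, let $m$ be the least positive integer with $\Sigma_m=\infty$. Part (a) bounds the hidden dimension by $\tur(N,m)$. The single-tier algorithm attains this bound when $m=1$. Otherwise part (b) attains it with $\min(m,N)$ balanced tiers. \qed

\end{document}
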